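# A Standard Deviation Law for Covert Packet Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covert transmitter Alice wishes to add packets to the stream sent by authorized user Jack, while warden Willie examines the packet timings in a window of length $T$. A square root law is known for Poisson streams and, with buffering, for regular renewal streams. We show that for much more general traffic the governing quantity is the standard deviation $\sigma_T$ of Jack's packet count. Suppose that the traffic is stationary, that its counts converge to fractional Brownian motion with Hurst parameter $H$, and that asymptotically they are no easier to forecast than this limit. With buffers of size $o(\sigma_T)$, the receiver's being half full at the start, the smallest total variation distance at which Alice can insert $\kappa\sigma_T$ packets tends to $2\Phi(\kappa/2)-1$. Counting packets is therefore Willie's best test, and covert throughput is $T^{H+o(1)}$. If such traffic is also slotted and self-exciting, no buffers are needed. For arbitrary Poisson cluster traffic, insertion without buffers can be made covert if and only if counting fails to detect it. For renewal traffic with gamma delays of shape $k>2$, buffers are necessary: without them the optimal order is $T^{(k-1)/(3k-4)}$.

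## I. Introduction

Encryption hides what is said, but a user may also need to hide that anything is being said. The basic limit on such covert communication is the square root law: $n$ uses of a Gaussian channel carry on the order of $\sqrt n$ covert bits [2]. Its constant is known for memoryless channels [3], [4]. The law persists for Gaussian noise with memory [5] and for steganography in Markov covers [6], although a jammer can break it [7].

Soltani, Goeckel, Towsley, and Houmansadr [1] posed the question for packet networks. In their scenario, Jack sends packets to Steve, Alice inserts her own packets, and Bob removes them downstream. Willie sees only timings. They obtained a square root law for Poisson traffic and for regular renewal traffic, in the latter case with buffers as large as the number of inserted packets. They named general point processes as a key open goal and proposed to approach it by Poisson insertion. They also expected a variable traffic rate to permit linear throughput.

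Later work has mostly concerned queues and Markov systems. Jiang, Nain, and Towsley [8] found exponents below $1/2$ for a particular job insertion policy. Sahithi, Yardi, and Ravi [9] computed square root constants for Poisson insertion into an M/M/1 queue. Santi, Chen, and Gündüz [10] proved a square root law for covert control of finite Markov decision processes under a relative entropy constraint. These models have short memory, whereas measured packet traffic is often bursty and self-similar [11].

Here we study general point processes and optimize over all causal strategies. Let $\sigma_T^2$ be the variance of Jack's count in the window, and let $\Phi$ be the standard normal distribution function.

- **Theorem 1** concerns stationary traffic with a fractional Brownian limit that satisfies one forecasting condition. With buffers of size $o(\sigma_T)$, Bob's starting half full, the best throughput at total variation $\delta$ is asymptotically $2\Phi^{-1}(\frac{1+\delta}{2})\,\sigma_T$. No density, Markov property, or mixing rate is assumed.
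- **Theorem 2** attains the same limit without buffers when that traffic is slotted and self-exciting. For each $H\in(1/2,1)$ we give an example in which order $T^H$ packets can be inserted, while Poisson insertion is limited to order $\sqrt T$.
- **Theorem 3** concerns all Poisson cluster traffic, with no stationarity or moment assumption. It bounds the optimal total variation from both sides by functions of the advantage of counting.
- **Theorem 4** concerns gamma renewal traffic of shape $k>2$, which belongs to the class studied in [1]. Without buffers, the optimal exponent is $(k-1)/(3k-4)<1/2$.

Section II gives the model. Sections III–VI prove the four theorems. Section VII discusses examples, and Sections VIII and IX give open questions and conclusions.

## II. System Model and Definitions

### A. System Model

A *stream* $Y$ is a locally finite counting measure on $\mathbb R$; simultaneous packets are allowed. We write $Y(t)=Y(0,t]$ for $t\ge0$ and $Y(t)=-Y(t,0]$ for $t<0$. Jack's stream is $X$, and everyone knows its law. For a positive integer $T$, let $N_T=X(T)$ and $\sigma_T^2=\operatorname{Var}N_T$. Let $\mathcal F_t$ be generated by $X$ on $(-\infty,t]$.

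As in [1], Willie is either between Alice and Bob (Setting 1) or between Bob and Steve (Setting 2), and Alice and Bob do not know which. He observes all packet times in $(0,T]$ at his location, and nothing else. Bob can recognize Alice's packets. Alice and Bob share no secret, and both have observed Jack's stream up to time $0$.

Let $B$ be standard two-sided fractional Brownian motion with parameter $H\in(0,1)$. Let $\mathcal B_t$ be generated by its increments on $(-\infty,t]$. We use the representation [12]
$$
B(t)=A_H\int\Big[(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\Big]dW(u),\tag{1}
$$
where $W$ is Brownian motion, $A_H>0$, and $B=W$ when $H=1/2$. For every $t$, the increments of $B$ and those of $W$ on $(-\infty,t]$ have the same closed linear span [13]. Put $c_H=\operatorname{Var}(B(1)\mid\mathcal B_0)=A_H^2/(2H)$.

We consider four assumptions on Jack's stream.

*Assumption 1 (Asymptotically Gaussian channel).* The law of $X$ is invariant under integer shifts, $\mathbb EX(1)^2<\infty$, and $\sigma_T\to\infty$. With $\lambda=\mathbb EX(1)$, define
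$$
Z_T[Y](t)=\frac{Y(Tt)-\lambda Tt}{\sigma_T},\qquad Z_T=Z_T[X].
$$
We require:

- (a) $Z_T\Rightarrow B$, locally uniformly;
- (b) $\liminf_T\sigma_T^{-2}\,\mathbb E\operatorname{Var}(N_T\mid\mathcal F_0)\ge c_H$.

Condition (b) says that the exact past forecasts the count no better than the past of $B$ forecasts $B(1)$. Section VII-A verifies it for standard models.

*Assumption 2 (Self-exciting slotted channel).* Packets occur at integer times, with $X_n$ packets at time $n$. For all $n$ and $j$, $\mathbb P(X_{n+1}\ge j\mid X_1,\dots,X_n)$ is coordinatewise nondecreasing on histories of positive probability. Alice sees $X_n$ before adding packets to slot $n$.

*Assumption 3 (Poisson cluster channel).* A *flow* is a finite nonempty stream in $(0,T]$. On $(0,T]$, $X$ is the superposition of a Poisson process of flows with finite intensity measure $\Pi$, which may depend on $T$ arbitrarily. This includes infinite source Poisson models and linear Hawkes processes.

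*Assumption 4 (Gamma renewal channel).* $X$ is a stationary renewal process whose inter-packet delays (IPDs) have density $p(x)=x^{k-1}e^{-x}/\Gamma(k)$, with $k>2$.

### B. Definitions

**Definition 1 (Scheme).** In a $(T,K,b)$ *scheme*, Alice and Bob act causally with private randomness, and the following hold with probability one.

1. Alice inserts at least $K$ packets in $(0,T]$.
2. Neither party drops or reorders Jack's packets, and each holds at most $b$ of them at any time.
3. Bob forwards only Jack's packets.

Alice's buffer starts empty. Bob's starts with $\lfloor b/2\rfloor$ of Jack's packets.

An idle Bob keeps this reserve by releasing his oldest packet at each arrival, which changes no timings. When $b=0$ there is no reserve and no packet is delayed. Bob's output is then exactly $X$, so only Setting 1 matters.

Willie tests $H_0$ (Alice is idle) against $H_1$ (she transmits). His smallest sum of false alarm and missed detection probabilities is $\mathbb P_{FA}+\mathbb P_{MD}=1-d_{TV}$, where $d_{TV}$ is the total variation distance between the two laws of his observation.

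**Definition 2 (Detectability).** $\Delta(T,K,b)$ is the infimum, over $(T,K,b)$ schemes, of the larger of the values of $d_{TV}$ in the two settings.

We write
$$
\delta(\kappa)=2\Phi(\kappa/2)-1,\qquad Q_T(K)=\sup_x\mathbb P(x\le N_T<x+K).
$$
Alice's output $Y$ satisfies $Y(T)\ge N_T+K-b$. For $K>b$, the counting tests $\{Y(T)\ge x+K-b\}$ therefore give
$$
\Delta(T,K,b)\ge Q_T(K-b).\tag{2}
$$

In constructions it suffices to meet Definition 1 with probability tending to one. A party with a full buffer can release a packet early, Bob can skip a departure when his buffer is empty, and Alice can send any missing packets at time $T$. These repairs change $d_{TV}$ by $o(1)$.

The letters $c$ and $C$ denote positive constants independent of $T$.

## III. Asymptotically Gaussian Channels (Assumption 1)

A general stream can have rigid fine structure, so that one extra packet gives Alice away. She therefore generates an entirely new stream. Its fine structure is sampled from Jack's law, while its coarse shape follows Jack's actual stream plus a drift. The difficulty is that she must commit to fine structure before seeing Jack's future. The first lemma shows that, given the coarse past, the fine structure carries no information about the coarse future.

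A *cylinder function* is a bounded, almost everywhere continuous function of the values of a path at finitely many nonzero times.

**Lemma 1.** *Let Assumption 1 hold. Let $\mathcal G^T_t$ be generated by $X$ on $(-\infty,tT]$, or alternatively by $X$ on $(-T^2,tT]$. For each fixed $t$ and each cylinder function $\varphi$,*
$$
\big(Z_T,\ \mathbb E[\varphi(Z_T)\mid\mathcal G^T_t]\big)\Rightarrow\big(B,\ \mathbb E[\varphi(B)\mid\mathcal B_t]\big).
$$

The proof is in Appendix A. The conclusion is a form of Aldous's extended weak convergence [14]. For $H=1/2$ it is a conditional central limit theorem of the kind studied in [15].

For $\kappa\ge0$, define the drift
$$
h_\kappa(t)=\kappa\operatorname{Cov}(B(t),B(1))=\tfrac\kappa2\big(|t|^{2H}+1-|1-t|^{2H}\big).
$$
It is nondecreasing on $[0,1]$, with $h_\kappa(0)=0$ and $h_\kappa(1)=\kappa$. By the Cameron–Martin formula, the law of $B+h_\kappa$ has density
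$$
\exp\big(\kappa B(1)-\kappa^2/2\big)\tag{3}
$$
with respect to that of $B$. This density has second moment $e^{\kappa^2}$, and the two laws are at total variation distance $\delta(\kappa)$.

**Lemma 2.** *Let Assumption 1 hold and fix $\kappa\ge0$. Let $S_T$ be random paths on $(-\infty,1]$ with $S_T(0)=0$ and $S_T\Rightarrow B$. There are streams $Y=Y_T$ on $(0,T]$ such that:*

1. *for each $t$, $Y$ on $(0,tT]$ depends only on $S_T$ on $(-\infty,t]$ and on independent randomness;*
2. *$\sup_{[0,1]}|Z_T[Y]-S_T-h_\kappa|\to0$ in probability;*
3. *$\limsup_T d_{TV}(Y,X|_{(0,T]})\le\delta(\kappa)$.*

**Proof.** Write $h=h_\kappa$ and fix $\epsilon\in(0,1)$. We achieve the last two properties up to errors that vanish with $\epsilon$. Letting $\epsilon\to0$ slowly with $T$ then proves the lemma.

***Construction:*** Choose $m$ and $R$ so that, with probability at least $1-\epsilon$, $|B|<R$ on $[-1,1]$ and $B$ varies by less than $\epsilon$ on every subinterval of $[-1,1]$ of length $1/m$. Take $m$ large enough that $h$ also varies by less than $\epsilon$ on these subintervals.

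A *quantizer before $t$* records, at finitely many nonzero times $s\le t$, which cell of a finite partition into intervals contains the path value $z(s)$. For $t\ge0$, an increasing sequence of such quantizers generates $\mathcal B_t$.

We choose quantizers $V_m,V_{m-1},\dots,V_0$, in this order, with $V_j$ before $j/m$. For $j\ge1$, we require $V_j$ to locate $z(j/m)$ within $\epsilon$ whenever $|z(j/m)|\le R$. Given $V_{j+1}$, martingale convergence lets us take $V_j$ so fine that
$$
\mathbb E\,d_{TV}\Big(\mathcal L\big(V_{j+1}(B)\mid\mathcal B_{j/m}\big),\ \pi_j\big(\cdot\mid V_j(B)\big)\Big)\le\epsilon/m.\tag{4}
$$
Here $\mathcal L$ denotes law, and $\pi_j$ is the conditional law of $V_{j+1}(B)$ given $V_j(B)$. Write $V=(V_0,\dots,V_m)$.

The following *synthesizer* turns symbols $v=(v_0,\dots,v_m)$ into a stream $Y$.

1. Draw a fictitious past on $(-\infty,0]$ from the law of $X$ given $V_0(Z_T)=v_0$.
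2. Given the stream up to time $jT/m$, extend it to time $(j+1)T/m$ using the law of $X$ conditioned on this past and on $V_{j+1}(Z_T)=v_{j+1}$.

On null conditioning events any choice may be made. We feed the synthesizer $v=V(U_T)$, where
$$
U_T(t)=S_T(t-1/m)-S_T(-1/m)+h(t).
$$
The symbol $v_{j+1}$ is known at time $jT/m$, when it is needed, so the first property holds. Small time lags of this kind are a standard device for causal couplings [16].

***Analysis:*** (*Covertness*) Let $\Sigma_T(\mu)$ be the law of $(v,Y)$ when the input has law $\mu$. Let $\Lambda_T$ be the joint law of $V(Z_T)$ and of $X$ on $(-\infty,T]$. Let $\mu^*$ be the Markov law that starts from the law of $V_0(B)$ and has kernels $\pi_j$.

Both $\Sigma_T(\mu^*)$ and $\Lambda_T$ generate, in order, $v_0$, the past, $v_1$, the first block, and so on. They use the same kernels for the pieces of the stream. Their distance is thus at most the sum of the $\Lambda_T$-expected distances between their kernels for the symbols. By Lemma 1 and (4), this sum is at most $\epsilon+o(1)$.

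Taking the marginal of $v$ and letting $T\to\infty$ gives $d_{TV}(\mu^*,\mu_0)\le\epsilon$, where $\mu_0$ is the law of $V(B)$. Hence
$$
d_{TV}\big(\Sigma_T(\mu_0),\Lambda_T\big)\le2\epsilon+o(1).\tag{5}
$$
Since $U_T\Rightarrow B+h$ and $V$ takes finitely many values, the actual input law converges in total variation to the law $\mu_1$ of $V(B+h)$. By (3), $d_{TV}(\mu_1,\mu_0)\le\delta(\kappa)$. Therefore, on $(0,T]$, $d_{TV}(Y,X)\le\delta(\kappa)+2\epsilon+o(1)$.

(*Tracking*) Call $(v,Y)$ *good* if $V(Z_T[Y])=v$, $|Z_T[Y]|\le R$ on $[0,1]$, and $Z_T[Y]$ varies by at most $\epsilon$ on each interval $[(j-1)/m,j/m]$ with $1\le j\le m$. The probability of not being good is at most $\epsilon+o(1)$ under $\Lambda_T$, and at most $3\epsilon+o(1)$ under $\Sigma_T(\mu_0)$ by (5). By (3) and the Cauchy–Schwarz inequality, it is at most $e^{\kappa^2/2}\sqrt{3\epsilon}+o(1)$ under the actual input.

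Except with probability $\epsilon+o(1)$, $S_T$ varies by at most $\epsilon$ on subintervals of $[-1,1]$ of length $1/m$. Suppose this holds and $(v,Y)$ is good. For $t\in[(j-1)/m,j/m]$,
$$
|Z_T[Y](t)-U_T(j/m)|\le2\epsilon,\qquad|U_T(j/m)-S_T(t)-h(t)|\le3\epsilon.
$$
The tracking error is thus at most $5\epsilon$. ∎

**Theorem 1.** *Let Assumption 1 hold and fix $\kappa>0$. There are buffer sizes $b_T=o(\sigma_T)$ such that*
$$
\lim_{T\to\infty}\Delta\big(T,\lceil\kappa\sigma_T\rceil,b_T\big)=2\Phi(\kappa/2)-1.
$$
*Conversely, for any $b_T=o(\sigma_T)$ and any $(T,\lceil\kappa\sigma_T\rceil,b_T)$ schemes, counting packets in Setting 1 achieves $\mathbb P_{FA}+\mathbb P_{MD}\le1-\delta(\kappa)+o(1)$.*

**Proof.** (*Achievability*)

***Construction:*** Fix $\kappa'>\kappa$. Alice generates $Y$ by Lemma 2, with $S_T=Z_T$ and drift $h_{\kappa'}$. At each point of $Y$ she sends Jack's oldest waiting packet, or one of her own if none is waiting.

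Let $J$ be the stream of Jack's packets as they reach Bob. Bob generates $Y'$ by Lemma 2, with $S_T=Z_T[J]$ and zero drift. He releases one of Jack's packets at each point of $Y'$.

***Analysis:*** (*Buffers*) Let $e_T=\sup_{[0,1]}|Z_T[Y]-Z_T-h_{\kappa'}|$, which tends to zero in probability. Since $h_{\kappa'}$ is nondecreasing on $[0,1]$, Alice's backlog satisfies
$$
L(t)=\sup_{0\le s\le t}\big(X(s,t]-Y(s,t]\big)\le2e_T\sigma_T.
$$
We have $J(t)=X(t)-L(t)$ for $t\ge0$, and $J=X$ before time $0$. Thus $Z_T[J]\Rightarrow B$, so Bob's use of Lemma 2 is valid. His buffer content differs from its initial value by $J(t)-Y'(t)$, which is uniformly $o_P(\sigma_T)$. Hence $b=\lfloor\eta\sigma_T\rfloor$ suffices with probability tending to one, for every $\eta>0$.

(*Covertness*) By Lemma 2, $d_{TV}\le\delta(\kappa')+o(1)$ in Setting 1 and $d_{TV}\to0$ in Setting 2.

(*Number of Covert Packets*) Alice inserts $Y(T)-N_T+L(T)\ge(\kappa'-e_T)\sigma_T$ packets. This is at least $\lceil\kappa\sigma_T\rceil$ with probability tending to one. Letting $\kappa'\downarrow\kappa$ and $\eta\downarrow0$ slowly with $T$ proves achievability.

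(*Converse*) By Assumption 1(a), $Q_T(\kappa\sigma_T+o(\sigma_T))\to\delta(\kappa)$. The tests in (2) now give the claim. ∎

## IV. Self-Exciting Channels (Assumptions 1 and 2)

When packets make later packets more likely, Alice can reach the same limit without delaying any of Jack's packets.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\kappa>0$,*
$$
\lim_{T\to\infty}\Delta\big(T,\lceil\kappa\sigma_T\rceil,0\big)=2\Phi(\kappa/2)-1.
$$

The construction is a monotone coupling in the spirit of Holley [17]. The main work is to show that the number of inserted packets concentrates. For this we pass to the driving Brownian motions, as is done for causal transport in [18].

**Proof.** (*Achievability*)

***Construction:*** Fix $\kappa'>\kappa$ and write $h=h_{\kappa'}$. Let $\zeta_T$ be $Z_T(1)$ clipped to $[-r_T,r_T]$. Choose $r_T\to\infty$ so slowly that $\mathbb Ee^{j\kappa'\zeta_T}\to e^{j^2\kappa'^2/2}$ for $j=1,2$. Put
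$$
g_T=e^{\kappa'\zeta_T}/\mathbb Ee^{\kappa'\zeta_T}.
$$
Let $P$ be the law of $(X_n)_{-T^2<n\le T}$, and let $\tilde P=g_TP$. The densities $g_T$ are bounded in $L^2$. Jointly with $Z_T$, they converge in law to (3) with $\kappa'$ in place of $\kappa$.

For a history $y$, let $G(y)=\mathbb E[g_T\mid y]$. Since $g_T$ is nondecreasing, Assumption 2 and backward induction show that $G$ is nondecreasing. The law of the next slot under $\tilde P$ is
$$
\tilde P(j\mid y)=P(j\mid y)\,G(y,j)/G(y).
$$
It stochastically dominates $P(\cdot\mid y)$, which dominates $P(\cdot\mid x)$ whenever $x\le y$.

Alice keeps two histories $x\le y$, where $x$ is Jack's. In slot $n$ she takes an ordered coupling of $P(\cdot\mid x)$ and $\tilde P(\cdot\mid y)$. She observes $X_n$ and draws $Y_n\ge X_n$ from its conditional law under this coupling. For $n\le0$ this is only a computation on recorded traffic. For $n\ge1$ she inserts $Y_n-X_n$ packets.

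Then $Y$ has law $\tilde P$. Moreover, given both pasts, the future of each stream has the same law as it has given its own past.

***Analysis:*** (*Covertness*) We have $d_{TV}\le\frac12\mathbb E|g_T-1|\to\delta(\kappa')$.

(*Number of Covert Packets*) By (3), $Z_T[Y]\Rightarrow B+h$ on $(-\infty,1]$. Take any subsequential limit $(B,B'+h)$ of $(Z_T[X],Z_T[Y])$. Both $B$ and $B'$ are fractional Brownian motions, and
$$
D=B'+h-B\quad\text{is nondecreasing.}\tag{6}
$$
We show that $B'=B$. Let $\mathcal H_t$ be generated by the increments of both processes before $t$.

*Step 1: each limit path is conditionally independent of $\mathcal H_t$ given its own increments before $t$.* Fix $t<1$ and a continuous cylinder function $\varphi$ on $(-\infty,1]$. The conditional expectation of $\varphi(Z_T[Y])$ given both pasts is
$$
\xi_T=\frac{\mathbb E_P[\varphi(Z_T)g_T\mid\mathcal G^T_t]}{\mathbb E_P[g_T\mid\mathcal G^T_t]},
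$$
evaluated at $Y$, where $\mathcal G^T_t$ is generated by the slots in $(-T^2,tT]$.

Clipping at a large fixed level approximates $g_T$ in $L^1$ by a cylinder function, so Lemma 1 applies to the numerator and the denominator. The limiting denominator is positive. Hence, under $P$, $\xi_T$ converges jointly with $(Z_T,g_T)$ to a function of the limit path's increments before $t$. The same holds under $\tilde P$, because the $g_T$ are uniformly integrable.

Let $\gamma$ be a bounded continuous function of finitely many increments of both paths before $t$. Passing to the limit in $\mathbb E[\gamma\,\varphi(Z_T[Y])]=\mathbb E[\gamma\,\xi_T]$ proves the claim for $B'$. The argument for $B$ is the same with $g_T=1$.

Let $W$ and $W'$ drive $B$ and $B'$ in (1). By Step 1, the increments of each after $t$ are independent of $\mathcal H_t$. Thus $M=W'-W$ has martingale increments, and $\nu(s,u]=\mathbb E(M(u)-M(s))^2$ defines a measure on $(-\infty,1]$.

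*Step 2: $\nu=0$.* By Assumption 2, $\mathbb E[X_n\mid X_1]$ is nondecreasing for $n\ge1$, so the slots are nonnegatively correlated. Hence $\sigma_{2T}^2\ge2\sigma_T^2$. Since $\sigma_{2T}/\sigma_T\to2^H$ (Appendix A), we have $H\ge1/2$, and $h$ is locally Lipschitz.

Let $[s,s+\eta]$ lie in a fixed compact subset of $(-\infty,1]$. By (1),
$$
I:=D(s+\eta)-D(s)-\mathbb E[D(s+\eta)-D(s)\mid\mathcal H_s]=A_H\int_s^{s+\eta}(s+\eta-u)^{H-1/2}\,dM(u).
$$
By (6), $\mathbb E|I|\le2(h(s+\eta)-h(s))\le C\eta$. Also, $I$ is a difference of two centered Gaussian variables of variance $c_H\eta^{2H}$, so $\mathbb EI^4\le C\eta^{4H}$. The isometry for $M$ and Hölder's inequality give
$$
A_H^2(\eta/2)^{2H-1}\,\nu(s,s+\eta/2]\le\mathbb EI^2\le(\mathbb E|I|)^{2/3}(\mathbb EI^4)^{1/3}\le C\eta^{(2+4H)/3}.
$$
Therefore $\nu(s,s+\eta/2]\le C\eta^{1+2(1-H)/3}$. The exponent exceeds one, so summing over fine partitions gives $\nu=0$.

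Thus $W$ and $W'$ have the same increments, $B'=B$, and $D(1)=\kappa'$. This holds for every subsequential limit, so $(Y(T)-N_T)/\sigma_T\to\kappa'$ in probability. Now let $\kappa'\downarrow\kappa$.

(*Converse*) This is the converse of Theorem 1 with $b_T=0$. ∎

## V. Poisson Cluster Channels (Assumption 3)

Heavy-tailed flows can produce counts that are far from Gaussian. For cluster traffic, counting still decides whether covertness is possible. The quantity $D$ in the proof is the truncated second moment familiar from the Kolmogorov–Rogozin inequality [19].

**Theorem 3.** *Under Assumption 3, for all $T$ and all integers $K\ge1$,*
$$
Q_T(K)\le\Delta(T,K,0)\le\sqrt{\frac{6}{\ln(1/Q_T(K))}}.\tag{7}
$$
*In particular, $\Delta(T,K_T,0)\to0$ if and only if $Q_T(K_T)\to0$. If, in addition, $\sigma_T<\infty$, $\sigma_T\to\infty$, and $(N_T-\mathbb EN_T)/\sigma_T\Rightarrow\mathcal N(0,1)$, then $\Delta(T,\lceil\kappa\sigma_T\rceil,0)\to2\Phi(\kappa/2)-1$ for every $\kappa>0$.*

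**Proof.** (*Achievability*) Let $w$ be the number of packets in a flow, and put $u=\min(w/K,1)$ and $D=\int u^2d\Pi$.

With probability at least $e^{-D}$, no flow has $w\ge K$. The smaller flows are independent of this event, and their total size has variance at most $K^2D$. By Chebyshev's inequality, this total is within $K\sqrt{2D}$ of its mean with probability at least $1/2$. Covering that range by intervals of length $K$ gives
$$
\ln(1/Q_T(K))\le D+\ln\big(2+4\sqrt{2D}\big).
$$
If $D<2$, the right side is below $6$ and the upper bound in (7) is trivial. If $D\ge2$, it is at most $3D$. So it suffices to achieve $d_{TV}\le\sqrt{2/D}$.

***Construction:*** Give the flows independent uniform labels. Order the space of labeled flows by decreasing $u$, breaking ties by label. Let $\nu=(2u/D)\Pi$. Cut the ordered space into consecutive sets $S_1,\dots,S_n$ of $\nu$-mass one and a remainder $S_{n+1}$ of smaller mass. For each $i\le n$, Alice independently draws one flow from $\nu$ restricted to $S_i$ and transmits it.

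***Analysis:*** (*Covertness*) Suppose Willie even sees the unordered collection of labeled flows. Adding one point with $\Pi$-density $f$ to a Poisson process has likelihood ratio $\sum f$, summed over the observed points. This ratio has second moment $1+\int f^2d\Pi$. The sets $S_i$ are disjoint, so the full likelihood ratio has second moment
$$
\prod_{i\le n}\Big(1+\int_{S_i}(2u/D)^2d\Pi\Big)\le e^{4/D}.
$$
The relative entropy is thus at most $4/D$, and Pinsker's inequality gives $d_{TV}\le\sqrt{2/D}$.

(*Number of Covert Packets*) The flow drawn from $S_i$ has $u\ge\int_{S_{i+1}}u\,d\nu$. Hence the values of $u$ over Alice's flows sum to at least $\int u\,d\nu-1=1$. These flows therefore contain at least $K$ packets.

(*Gaussian Case*) Convergence of characteristic functions gives $\int(1-\cos(w/\sigma_T))\,d\Pi\to1/2$, while $\int(w/\sigma_T)^2d\Pi=1$. For each $\epsilon>0$, $x^2/2-1+\cos x\ge c_\epsilon x^2$ when $x>\epsilon$. So there are $\epsilon_T\to0$ such that $v=(w/\sigma_T)\mathbf 1\{w\le\epsilon_T\sigma_T\}$ satisfies $\int v^2d\Pi\to1$.

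For $\kappa'>\kappa$, Alice sends an independent Poisson process of flows with intensity $\kappa'v\Pi$. Her packet count, divided by $\sigma_T$, has mean tending to $\kappa'$ and variance $\kappa'\int v^3d\Pi\to0$. Under $H_0$, the log-likelihood ratio of the flows is
$$
\ln L=\sum\ln(1+\kappa'v)-\kappa'\!\int v\,d\Pi=\kappa'\Big(\sum v-\int v\,d\Pi\Big)-\frac{\kappa'^2}{2}+o_P(1).
$$
The term in parentheses converges to $\mathcal N(0,1)$. Hence $d_{TV}\le\mathbb E(1-L)_+\to\delta(\kappa')$. Now let $\kappa'\downarrow\kappa$.

(*Converse*) Both lower bounds follow from (2). ∎

Suppose that $N_T$, centered and divided by $a_T\to\infty$, converges to a continuous law. Then (7) shows that $\Delta(T,K_T,0)\to0$ exactly when $K_T=o(a_T)$. This covers the stable limits that arise from heavy-tailed flow sizes [20].

## VI. Gamma Renewal Channels (Assumption 4)

Theorem 1 applies to gamma renewal traffic and gives order $\sqrt T$ packets with buffers of size $o(\sqrt T)$. Without a buffer, Alice faces a tradeoff. If she transmits soon after one of Jack's packets, she creates a short IPD. If she waits, Jack's next packet may land just behind hers.

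**Theorem 4.** *Let Assumption 4 hold and put $K_0=T^{(k-1)/(3k-4)}$. If $K=o(K_0)$, then $\Delta(T,K,0)\to0$. Conversely, if $K=\omega(K_0)$, then $\Delta(T,K,0)\to1$.*

**Proof.** Let $F$ be the distribution function of $p$, so that $F(x)\asymp x^k$ near zero, and let $\lambda=1/k$. Set $a=T^{-(k-2)/(k(3k-4))}$ and $r=T^{-1/k}/a$. Then $r\le a\to0$, and
$$
Ta^k=K_0^2,\qquad Ta^kr^k=1,\qquad a^{k-1}r=1/K_0,\qquad a^{2k-2}r^{2-k}=1.\tag{8}
$$

(*Achievability*)

***Construction:*** Assume $K\ge1$ and put $\epsilon=\sqrt{KK_0}/T$. After each of Jack's packets in $(0,T]$, with probability $\epsilon$, Alice draws $U$ from the density $f=p\mathbf 1_{(0,a]}/F(a)$. She inserts a packet $U$ time units later, unless Jack's next packet has already arrived.

***Analysis:*** (*Covertness*) Consider a reference stream in which an insertion is cancelled whenever Jack's next packet follows it within time $r$. For each of Jack's IPDs, a cancellation has probability at most $C\epsilon a^{k-1}r$. By (8), the two streams differ on $(0,T]$ with probability at most $C\epsilon T/K_0\to0$. We may therefore analyze the reference stream, continued beyond $T$.

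After its first packet, this stream consists of independent cycles. A cycle is one of the following:

- a single IPD, with subdensity $s$ satisfying $(1-\epsilon)p\le s\le p$;
- a pair $(u,y)$, with subdensity $\epsilon f(u)p(u+y)\mathbf 1\{y>r\}$.

The density $q$ of the first IPD of a cycle satisfies $|q/p-1|\le\epsilon+\epsilon\mathbf 1_{(0,a]}/F(a)$. Hence $\chi^2(q\|p)\le4\epsilon^2/F(a)$. Given $u\le a$, the second IPD of a pair has density $\rho_u(y)\propto p(u+y)\mathbf 1\{y>r\}$. By (8),
$$
\chi^2(\rho_u\|p)\le C\int_r^\infty(u+y)^{2k-2}y^{1-k}e^{-y}\,dy\le C\big(1+a^{2k-2}r^{2-k}\big)\le C.
$$

Condition on all IPDs so far, the last being $u$. The next IPD has density $(1-\pi)q+\pi\rho_u$, where $\pi$ is the posterior probability that $u$ began a pair. Comparing this possibility with that of $u$ forming a cycle by itself gives
$$
\pi\le\frac{\epsilon f(u)}{s(u)}\le\frac{2\epsilon}{F(a)}\mathbf 1\{u\le a\}.
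$$
Since $\epsilon/F(a)\asymp\epsilon T/K_0^2\to0$, both $q$ and $\rho_u$ give $(0,a]$ mass at most $CF(a)$. Thus $\mathbb E\pi^2\le C\epsilon^2/F(a)$.

The expected conditional $\chi^2$ divergence of the next IPD from $p$ is therefore at most $2\chi^2(q\|p)+C\,\mathbb E\pi^2\le C\epsilon^2/F(a)$. By the chain rule, the relative entropy of the first $\lceil2\lambda T\rceil$ IPDs is at most
$$
CT\epsilon^2/F(a)\le C(\epsilon T/K_0)^2\to0.
$$
The first arrival time is independent of these IPDs and has the same law under both hypotheses. Together they determine Willie's observation with probability tending to one. Pinsker's inequality gives $d_{TV}\to0$.

(*Number of Covert Packets*) Alice inserts $\lambda\epsilon T(1+o_P(1))$ packets, and $\epsilon T/K\to\infty$.

(*Converse*) Put $\bar u=\min(\max(u,a),1)$ and $r(u)=r(a/\bar u)^{k-1}$. From the IPDs within $(0,T]$, Willie computes two statistics:

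- $S_1$, the number of IPDs of length at most $a$;
- $S_2$, the number of consecutive pairs of IPDs $(u,y)$ with $y\le r(u)$.

He decides $H_1$ if $S_1>\lambda TF(a)+K/4$ or $S_2>\sqrt{K/K_0}$.

Under $H_0$, $N_T=\lambda T+O_P(\sqrt T)$. The number of short IPDs among the first $n$ is binomial and nondecreasing in $n$. By (8),
$$
S_1(X)=\lambda TF(a)+O_P(K_0).\tag{9}
$$
Since $k(k-1)>k$, we also have
$$
\mathbb ES_2(X)\le CTr^k\int_0^\infty(a/\bar u)^{k(k-1)}p(u)\,du\le CTr^ka^k=C.
$$
Thus $\mathbb P_{FA}\to0$.

Now take any $(T,K,0)$ scheme with output $Y$, and order simultaneous packets with Jack's first. Call one of Alice's packets *crowded* if its predecessor lies in the window at distance at most $a$, and *isolated* otherwise. Insertion only moves predecessors closer, so $S_1(Y)$ is at least $S_1(X)$ plus the number of crowded packets. By (9), the probability that at least $K/2$ packets are crowded and Willie misses them tends to zero.

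Isolated packets are more than $a$ apart. At most one has no predecessor in the window, and at most one lies in $(T-a,T]$. Call each of the others a *trial*. By causality, trials occur at stopping times, once Alice's private randomness is included in the initial information.

At a trial with preceding IPD $u>a$, Jack has been silent for at least $u$. The gamma hazard rate is increasing and is at least $cx^{k-1}$ on $(0,1]$. Given the past, Jack's next packet therefore arrives within $r(u)$ with probability at least
$$
1-\exp\big(-c\,\bar u^{k-1}r(u)\big)=1-e^{-c/K_0}.
$$
Since $r(u)\le a$, this outcome is settled within the window and before the next trial. Each such arrival contributes a different pair to $S_2(Y)$.

If fewer than $K/2$ packets are crowded, there are at least $n=\lfloor K/2\rfloor-2$ trials. The probability that there are $n$ trials and yet $S_2(Y)\le\sqrt{K/K_0}$ is at most
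$$
\mathbb P\Big(\mathrm{Bin}\big(n,1-e^{-c/K_0}\big)\le\sqrt{K/K_0}\Big)\to0.
$$
Hence $\mathbb P_{MD}\to0$, uniformly over schemes. ∎

## VII. Discussion

### A. Channels that satisfy Assumptions 1 and 2

We first define a Poisson channel whose rate varies with long memory. Let $G_n=\sum_{j\ge0}a_j\xi_{n-j}$ have unit variance, where the $\xi_n$ are independent standard Gaussians, $a_j\sim cj^{H-3/2}$, and $1/2<H<1$. Given $G$, let the slots be independent, with
$$
X_n\sim\mathrm{Poisson}(f(G_n)),\qquad f\ge0,\quad\mathbb Ef(G_0)^2<\infty,\quad\mathbb E[G_0f(G_0)]\ne0.\tag{10}
$$

**Proposition 1.** *Assumption 1 holds for:*

1. *every strongly mixing stream that satisfies its conditions other than (b), with $H=1/2$;*
2. *every stationary renewal process whose IPDs have finite nonzero variance;*
3. *every stream of the form (10), for which $\sigma_T\asymp T^H$.*

*In case 3, Assumption 2 also holds if $f$ is positive and increasing and $G$ is the fractionally integrated process, with spectral density proportional to $|1-e^{i\omega}|^{1-2H}$.*

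See Appendix B for the proof. Theorem 2 thus gives order $T^H$ covert packets without buffers, for every $H\in(1/2,1)$.

The linear throughput anticipated in [1] is not reached on any stationary ergodic channel of finite rate. There $N_T/T\to\lambda$, so (2) gives $\Delta\to1$ when $K\ge cT$ and $b=o(T)$.

### B. Poisson insertion

The Poisson insertion proposed in [1] can lose a power of $T$.

**Proposition 2.** *In (10), take $f(g)=e^g$. Suppose Alice adds an independent $\mathrm{Poisson}(\epsilon)$ number of packets to each slot, with $\epsilon\to0$ and $\epsilon T=\omega(\sqrt T)$. Then Willie in Setting 1 can achieve $\mathbb P_{FA}+\mathbb P_{MD}\to0$.*

See Appendix C for the proof.

### C. The one-phase scheme

Alice's queue discipline in Theorem 1 comes from the one-phase scheme of [1, Sec. V-A], where her schedule is an independent renewal process. Theorem 3 of [1] asserts that this scheme cannot reliably insert a growing number of packets among $N$.

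That assertion does not hold for IPDs of finite nonzero variance. The number inserted is $\sup_t(Y(t)-X(t))$. By Donsker's theorem, this number divided by $\sqrt N$ converges to the maximum of a Brownian motion with drift on a finite interval, which is positive almost surely. The drawback of an independent schedule is that the backlog also has order $\sqrt N$. Lemma 2 reduces the backlog to lower order.

### D. Bob's reserve

In [1], Bob covertly builds a reserve as large as the number of inserted packets. In Theorem 1 the reserve is of smaller order, but we assume that it is present at time $0$. It is needed only for Setting 2. Theorems 2–4 use no reserve.

## VIII. Future Work

We have not determined whether Assumption 1(b) can be weakened, or how small the buffers in Theorem 1 can be. Theorem 4 shows that they cannot always be zero. The exact detectability for non-Gaussian scaling limits also remains open. Finally, a warden who watches the link outside $(0,T]$ can use long memory to forecast the count, and we have not treated that case.

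## IX. Conclusion

For stationary traffic with a fractional Brownian limit that satisfies the forecasting condition, the standard deviation of the packet count determines covert throughput, including its constant. Buffers of smaller order suffice, and none are needed when the traffic is also slotted and self-exciting. For Poisson cluster traffic, counting decides whether covertness is possible without any limit assumption. For gamma renewal traffic of shape $k>2$, removing the buffers lowers the exponent from $1/2$ to $(k-1)/(3k-4)$.

## Appendix A: Proof of Lemma 1

Rounding a time $tT$ to an integer changes $Z_T(t)$ by $o(1)$ in $L^2$. By Assumption 1(a) and convergence of types, $\sigma_n/\sigma_T\to u^H$ whenever $n/T\to u>0$. In particular, $\sigma_T=T^{H+o(1)}$. The second moments of $Z_T$ therefore converge to those of $B$, and the squares $Z_T(t)^2$ are uniformly integrable for each $t$.

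*Step 1: forecasts are asymptotically linear.* For $s<u$, let
$$
\rho_T=\mathbb E[Z_T(u)-Z_T(s)\mid\mathcal G^T_s],\qquad\rho=\mathbb E[B(u)-B(s)\mid\mathcal B_s].
$$
Since $\mathcal G^T_s\subseteq\mathcal F_{\lceil sT\rceil}$, stationarity and Assumption 1(b) give
$$
\limsup_T\mathbb E\rho_T^2\le(1-c_H)(u-s)^{2H}=\mathbb E\rho^2.
$$
Let $\ell$ be a finite linear combination of increments before $s$. For large $T$, $\ell(Z_T)$ is $\mathcal G^T_s$-measurable, so
$$
\mathbb E[\rho_T\,\ell(Z_T)]=\mathbb E[(Z_T(u)-Z_T(s))\,\ell(Z_T)]\to\mathbb E[\rho\,\ell(B)].
$$
Consequently,
$$
\limsup_T\mathbb E(\rho_T-\ell(Z_T))^2\le\mathbb E(\rho-\ell(B))^2.\tag{11}
$$
Because $B$ is Gaussian, the right side can be made arbitrarily small.

*Step 2: identification of the limit.* Let $\xi_T=\mathbb E[\varphi(Z_T)\mid\mathcal G^T_t]$, and let $(B,\xi)$ be a subsequential limit of $(Z_T,\xi_T)$. For $s\ge t$, put $\mathcal G_s=\sigma(\xi)\vee\mathcal B_s$.

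Let $\gamma$ be a bounded continuous function of $\xi$ and of finitely many increments before $s$, and let $\gamma_T$ be the same function of $(\xi_T,Z_T)$. For $u>s$, (11) gives
$$
\mathbb E[\gamma\,(B(u)-B(s))]=\lim\mathbb E[\gamma_T\rho_T]=\mathbb E[\gamma\rho].
$$
Thus conditioning on $\mathcal G_s$ and conditioning on $\mathcal B_s$ agree on the closed linear span of the increments of $B$. This span contains the increments of $W$. Hence $(W(s)-W(t))_{s\ge t}$ is a continuous $(\mathcal G_s)$-martingale with quadratic variation $s-t$. By Lévy's characterization, it is independent of $\mathcal G_t$.

By (1), $B$ is a function of this process and of its own increments before $t$. Therefore $\mathbb E[\varphi(B)\mid\mathcal G_t]=\mathbb E[\varphi(B)\mid\mathcal B_t]$.

On the other hand, take $s=t$ and pass to the limit in $\mathbb E[\gamma_T\varphi(Z_T)]=\mathbb E[\gamma_T\xi_T]$. This gives $\xi=\mathbb E[\varphi(B)\mid\mathcal G_t]$. So every subsequential limit is the claimed one. ∎

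## Appendix B: Proof of Proposition 1

Since $c_{1/2}=1$, condition (b) in cases 1 and 2 says that $\mathbb E[Z_T(1)\mid\mathcal F_0]\to0$ in $L^2$.

*Case 1.* For fixed $n$, removing the contribution of $(0,n]$ changes $Z_T(1)$ by $o(1)$ in $L^2$. By uniform integrability, clipping the result at a large level $R$ causes a small $L^2$ error, uniformly in $T$. The clipped variable $\zeta$ satisfies $\mathbb E|\mathbb E[\zeta\mid\mathcal F_0]-\mathbb E\zeta|\le4R\alpha(n)$, where $\alpha$ is the mixing coefficient. The corresponding second moment is at most $8R^2\alpha(n)$. Let $T$, then $n$, then $R$ tend to infinity.

*Case 2.* Condition (a), with $\sigma_T^2\sim cT$, is the functional central limit theorem for renewal processes. Let $\tau$ be the first arrival after $0$. Finite IPD variance gives $\mathbb E\tau<\infty$, so $\mathbb E\min(\tau,T)^2=o(T)$. The renewal function differs from $\lambda t$ by a bounded amount [21]. Hence
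$$
\big|\mathbb E[N_T\mid\mathcal F_0,\tau]-\lambda T\big|\le C+\lambda\min(\tau,T),
$$
which gives (b).

*Case 3.* We use the standard Hermite reduction [22]. The covariance $\gamma(n)$ of $G$ is asymptotic to $cn^{2H-2}$. Let $f_1=\mathbb E[G_0f(G_0)]$. In $N_T$, the Hermite terms of order at least two contribute variance $O\big(\sum_{i,j\le T}\gamma(i-j)^2\big)=o(T^{2H})$. The Poisson noise contributes $\lambda T$. Thus
$$
N_T-\lambda T=f_1\sum_{n=1}^TG_n+o_{L^2}(T^H).
$$
This gives $\sigma_T\asymp T^H$ and convergence of the finite-dimensional laws. At multiples of $1/T$ we have $\mathbb E(Z_T(u)-Z_T(s))^2\le C|u-s|^{2H}$. Since $2H>1$, Kolmogorov's criterion gives tightness, and (a) follows.

The variables $\xi_1,\xi_2,\dots$ are independent of $(\xi_n,X_n)_{n\le0}$. Therefore
$$
\frac{\mathbb E\operatorname{Var}(N_T\mid\mathcal F_0)}{\sigma_T^2}\ge\frac{\sum_{s=1}^T(a_0+\dots+a_{T-s})^2}{\operatorname{Var}\sum_{n=1}^TG_n}-o(1).
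$$
As $a_j\sim cj^{H-3/2}$, the ratio on the right converges to
$$
\frac{\int_0^1(1-u)^{2H-1}du}{\int\big[(1-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big]^2du}=c_H.
$$
This proves (b).

*Self-excitation.* Put $d=H-1/2$. We have $(1-\cos\omega)^d=1-\sum_{j\ge1}\beta_j\cos^j\omega$, with $\beta_j\ge0$ and $\sum\beta_j=1$. The covariance of $G$ is therefore a positive multiple of the Green function of a transient symmetric random walk on $\mathbb Z$. On a finite set $A$, this Green function equals $(I-P_A)^{-1}$, where $P_A$ is the nonnegative kernel of successive visits to $A$.

The inverse covariance matrix of $(G_n)_{n\in A}$ thus has nonpositive off-diagonal entries, so its Gaussian density is log-supermodular. The Poisson probability $e^{-f(g)}f(g)^x/x!$ is log-supermodular in $(g,x)$, because $f$ is increasing. Products and marginals preserve log-supermodularity. Under a log-supermodular law, each coordinate is stochastically increasing in the others [23]. This gives Assumption 2. ∎

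## Appendix C: Proof of Proposition 2

Choose an integer $l$ with $l(2-2H)>1$. Willie computes $S=\sum_{n=1}^T\psi(Y_n)$, where
$$
\psi(y)=\sum_{j=0}^l(-1)^j\binom lje^{-j^2/2}\,y(y-1)\cdots(y-j+1).
$$
Given $G$, the terms of $S$ are independent with means $\Psi_\epsilon(G_n)$, where
$$
\Psi_\epsilon(g)=\sum_{j=0}^l(-1)^j\binom lje^{-j^2/2}(e^g+\epsilon)^j.
$$
Hence $S=\sum_n\Psi_\epsilon(G_n)+O_P(\sqrt T)$.

The $i$th Hermite coefficient of $\Psi_0$ is proportional to $\sum_j(-1)^j\binom ljj^i$, which vanishes for $i<l$. Since $\sum_n|\gamma(n)|^l<\infty$, we obtain $\sum_n\Psi_0(G_n)=O_P(\sqrt T)$. So $S=O_P(\sqrt T)$ under $H_0$.

The function $\Psi_\epsilon$ is a polynomial in $\epsilon$ with integrable coefficients. Its linear coefficient has mean
$$
\theta=e^{1/2}\sum_{j=0}^l(-1)^j\binom ljje^{-j}=-le^{-1/2}(1-e^{-1})^{l-1}\ne0.
$$
By the ergodic theorem, $S=\epsilon T(\theta+o_P(1))+O_P(\sqrt T)$ under $H_1$. The test $\{|S|>|\theta|\epsilon T/2\}$ therefore has vanishing error probabilities. ∎
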